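\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathsf{ball}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Exponent for Approximating Sum of Radii\\ in $\ell_p$ and Other Normed Spaces}
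\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sum of radii clustering ($k$-MSR), one covers $n$ points by $k$ balls, centered at input points, of least total radius. Gadekar showed that in general metrics, unless $\mathrm{W}[2]=\mathrm{FPT}$, the exponent of $n$ in an approximation scheme cannot be independent of $\eps$, whatever the dependence on $k$. We study this exponent for points in a normed space of unrestricted dimension.

We attach to every infinite-dimensional Banach space $E$ a geometric constant $\delta(E)\in[0,1]$. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that if $\delta(E)>0$, then a $(1+\eps)$-approximation for points of $E$, given by their distances, needs exponent at least
\[
(1-o(1))\,\frac{\log(1/\eps)}{\log(1+1/\delta(E))}.
\]
When $E$ is uniformly smooth or $\delta(E)=1$, we match this bound, including its leading constant, by a deterministic algorithm that is fixed-parameter tractable in $k$.

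We also compute the constant. It is $1$ for every non-reflexive space. For $1<p<\infty$ we have $\delta(\ell_p)=M_p^2$, where $M_p=\max_{0\le x\le1}|x^{p-1}-x|/(1+x^p)$. Under SETH this determines the optimal exponent in $\ell_p$, up to a factor $1\pm o(1)$, for every $p\ne2$. For example, it is $\log_2(1/\eps)$ in $\ell_1$ and $\log_9(1/\eps)$ in $\ell_4$.
\end{abstract}

\section{Introduction}

Given a metric space $(X,d)$ on $n$ points, $k$-MSR asks for at most $k$ balls with centers in $X$ that cover $X$ and have the smallest sum of radii. Unlike $k$-center, this objective rewards merging: a large ball can absorb many small neighbors while paying only for the one that sticks out farthest. Hard instances must be built so that no such merge pays off.

Gadekar~\cite{Gad26} built such instances from Set Cover, using balls of radii $1,2,4,\dots,2^{k-1}$. His reduction separates cost $2^k-1$ from cost $2^k$. It shows that, unless $\mathrm{W}[2]=\mathrm{FPT}$, there is no efficient parameterized approximation scheme (EPAS), that is, no $(1+\eps)$-approximation in time $f(k,\eps)\,n^{O(1)}$. Under the Exponential Time Hypothesis, the same gap forces an exponent of $\Omega(\log(1/\eps))$. Approximation schemes have since been found~\cite{GGY26a,GGY26b}, and the latest runs in time $n^{O(\log(1/\eps))}$~\cite{Out26}.

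The hard instances of~\cite{Gad26} are shortest-path metrics. Each of their balls contains three points at distance $r$ from the center and $2r$ from each other. No strictly convex norm allows this, so the reduction says nothing about $\ell_p$ for $1<p<\infty$. To our knowledge, no lower bound on the exponent that grows with $1/\eps$ was known for $p\notin\{2,\infty\}$.

\begin{question}\label{q:main}
Which norms retain the logarithmic lower bound on the exponent, and with what constant?
\end{question}

The answer depends on how sharply many balls through one point can lean away from each other. Recall that a \emph{norming functional} of a unit vector $e$ is a linear functional $f$ with $\|f\|=f(e)=1$.

\begin{definition}[Obtuseness]\label{def:obtuse}
A sequence $e_1,\dots,e_t$ of unit vectors is \emph{$\delta$-obtuse} if they have norming functionals $f_1,\dots,f_t$ with $f_i(e_j)\le-\delta$ for all $j<i$. For an infinite-dimensional real Banach space $E$, let $\delta(E)$ be the supremum of those $\delta>0$ for which $E$ has arbitrarily long $\delta$-obtuse sequences, and $0$ if there are none. Put
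\[
c(E)=\frac{1}{\log_2(1+1/\delta(E))},\qquad\text{with } c(E)=0 \text{ if }\delta(E)=0 .
\]
\end{definition}

A point set in $E$ is given to an algorithm by its distance matrix, to relative precision $\eps$. We call this an \emph{$E$-instance}; see Section~\ref{sec:prelim}. Our main result is a lower bound that assumes neither smoothness nor strict convexity of the norm.

\begin{theorem}\label{thm:hard}
Assume SETH, and let $E$ be an infinite-dimensional Banach space with $\delta(E)>0$. For every $\alpha>0$ and every sufficiently small $\eps>0$, no algorithm computes a $(1+\eps)$-approximation for $k$-MSR on $E$-instances in time
$f(k,\eps)\cdot n^{(c(E)-\alpha)\log_2(1/\eps)}$, for any function $f$.
\end{theorem}

As in~\cite{GKKPV10,Gad26}, the reduction uses balls of geometrically increasing radii. Their centers lie along an obtuse sequence, and the ratio of consecutive radii is any number above $1+1/\delta(E)$. In a normed space these balls may overlap heavily, so a small ball could be covered by slightly enlarging \emph{several} larger ones. We exclude this by a covering lemma in the spirit of Bang's plank theorem~\cite{Bang51}. The formula is encoded in additional, nearly Euclidean directions, which Dvoretzky's theorem provides in every norm.

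Our second result shows that the constant $c(E)$ cannot be improved for two large classes of spaces.

\begin{theorem}\label{thm:algo}
Let $E$ be an infinite-dimensional Banach space that is uniformly smooth or has $\delta(E)=1$. For every $\alpha>0$ there are a constant $C$ and a deterministic algorithm that, for every $\eps\in(0,\frac12]$, computes a $(1+\eps)$-approximation for $k$-MSR on $E$-instances in time
$2^{O(k\log(k/\eps))}\cdot n^{(c(E)+\alpha)\log_2(1/\eps)+C}$.
\end{theorem}

The algorithm is a dynamic program. Apart from a constant number of balls, a state remembers only balls whose boundaries pass near one common point. The geometry of $E$ enters only in counting those balls.

Our last result evaluates the constant.

\begin{theorem}\label{thm:delta}
If $E$ is not reflexive, then $\delta(E)=1$. For $1<p<\infty$,
\[
\delta(\ell_p)=M_p^2,\qquad\text{where}\quad M_p=\max_{0\le x\le 1}\frac{|x^{p-1}-x|}{1+x^p}.
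\]
\end{theorem}

The number $M_p$ is known from the study of the numerical index of $\ell_p$~\cite{MM09}. It vanishes only at $p=2$. Since $\ell_p$ is uniformly smooth for $1<p<\infty$, the three theorems answer Question~\ref{q:main} for all $\ell_p$ norms.

\begin{corollary}\label{cor:lp}
Let $\lambda_1=\lambda_\infty=2$, and let $\lambda_p=1+M_p^{-2}$ for $1<p<\infty$, $p\neq2$. Assume SETH. For $p\ne2$, the optimal exponent of $n$ among $(1+\eps)$-approximations for $\ell_p$-instances, allowing any dependence on $k$, is $(1\pm o(1))\log_{\lambda_p}(1/\eps)$ as $\eps\to0$. The value $p=2$ is the only one for which the exponent is $o(\log(1/\eps))$.
\end{corollary}

For $\ell_p$, the lower bound also holds when the points are given by coordinates (Section~\ref{ss:scope}). Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
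\toprule
\textbf{Setting} & \textbf{Best known upper bound} & \textbf{Our result} & \textbf{Reference}\\
\midrule
$\ell_p$, $1<p<\infty$, $p\ne2$ & $O(\log\frac1\eps)$ \cite{Out26} & $\log_{\lambda_p}\frac1\eps$ & Cor.~\ref{cor:lp}\\
$\ell_4$ and $\ell_{4/3}$ & $O(\log\frac1\eps)$ \cite{Out26} & $\log_9\frac1\eps$ & Cor.~\ref{cor:lp}\\
Non-reflexive, e.g.\ $\ell_1$ & $O(\log\frac1\eps)$ \cite{Out26} & $\log_2\frac1\eps$ & Thms.~\ref{thm:hard}--\ref{thm:delta}\\
Unif.\ smooth, $\delta(E)>0$ & $O(\log\frac1\eps)$ \cite{Out26} & $c(E)\log_2\frac1\eps$ & Thms.~\ref{thm:hard},~\ref{thm:algo}\\
\bottomrule
\end{tabular}
\caption{The exponent of $n$. Our entries are upper bounds and, under SETH, lower bounds, up to a factor $1\pm o(1)$. They allow a factor depending on $k$, which \cite{Out26} does not need.}
\label{tab}
\end{table}

\subsection{Further Related Work}

\paragraph*{Polynomial-time regime.}
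Constant-factor approximations go back to Charikar and Panigrahy~\cite{CP04}. Gibson et al.\ proved NP-hardness and gave a quasi-polynomial approximation scheme~\cite{GKKPV10}. Grandoni, Gupta and Yadav~\cite{GGY26b} obtained a randomized PTAS with exponent $2^{O(1/\eps)}$. The deterministic PTAS of~\cite{Out26} has exponent $O(\log(1/\eps))$ and handles outliers. That paper also gives lower bounds based on the $k$-Orthogonal Vectors hypotheses.

\paragraph*{FPT regime.}
A greedy algorithm gives a $(2+\eps)$-approximation~\cite{CXXZ24}, and Gadekar~\cite{Gad26} adapted it to mergeable constraints. The parameterized scheme of~\cite{GGY26a} has exponent $O(\eps^{-3}\log(1/\eps))$. An EPAS exists in metrics of constant doubling dimension~\cite{BBGH25}, which is why we consider only infinite-dimensional spaces. The Euclidean EPAS of~\cite{BLS23} concerns a different problem, in which centers may be placed anywhere in space. For $k$-center, restricting the centers is known to cause parameterized inapproximability in high dimension~\cite{Abb24}.

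\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:algo} proves Theorem~\ref{thm:algo}, Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}, and Section~\ref{sec:delta} proves Theorem~\ref{thm:delta}. These three sections are independent of each other.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notations.}
We write $\ball(c,r)=\{x\in X:d(c,x)\le r\}$, always with $c\in X$. A \emph{cover} is a family of balls whose union is $X$, and the \emph{cost} of a family is the sum of its radii. The least cost of a cover by at most $k$ balls is $\opt$. The Euclidean norm is written $|\cdot|$.

\begin{definition}[$E$-instance]
For a given accuracy $\eps$, an \emph{$E$-instance} consists of an integer $k$ and a rational metric $d$ on a finite set $X$, with the promise that $X$ can be identified with a subset of $E$ so that
$\|x-y\|\le d(x,y)\le(1+\eps)\|x-y\|$ for all $x,y\in X$.
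\end{definition}

The tolerance is there because distances in $E$ may be irrational. Our lower bound holds unchanged if it is replaced by any smaller positive function of $\eps$.

SETH~\cite{IP01} asserts that for every $\beta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\beta)\nu})$.

A space is \emph{uniformly smooth} if for every $\eta>0$ there is a $\zeta>0$ such that
\begin{equation}\label{eq:smooth}
\|e+v\|\le 1+f(v)+\eta\|v\|
\end{equation}
for every unit vector $e$, every norming functional $f$ of $e$, and every $v$ with $\|v\|\le\zeta$.

Let $H$ be the space of finitely supported real sequences with the Euclidean norm. The following consequence of the theorems of Dvoretzky and Milman is derived in Appendix~\ref{app}.

\begin{lemma}\label{lem:dvo}
Let $V$ be a finite-dimensional subspace of an infinite-dimensional Banach space $E$. There is a norm $N$ on $V\oplus\R$ with $N(v,0)=\|v\|$, $N(0,1)=1$ and $N(v,s)=N(v,-s)$ such that
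\[
\|(v,h)\|:=N(v,|h|)
\]
is a norm on $V\oplus H$, and every finite subset of $V\oplus H$ embeds in $E$ with distortion arbitrarily close to $1$.
\end{lemma}

By symmetry and convexity, $N(v,s)$ is nondecreasing in $|s|$ and is at least $\max(\|v\|,|s|)$.

\section{An FPT Approximation Scheme}\label{sec:algo}

\paragraph*{Definitions.}
Two notions describe balls that cannot be merged profitably.

\begin{definition}[Irreducible family]
A family of balls $\ball(c_j,r_j)$ is \emph{irreducible} if, for every $z\in X$ and every nonempty set $J$ of indices,
\begin{equation}\label{eq:irr}
\sum_{j\in J}r_j\le\max_{j\in J}\bigl(d(z,c_j)+r_j\bigr).
\end{equation}
\end{definition}

\begin{definition}[Stack]
A \emph{$\Delta$-stack} is an irreducible family for which there are $x\in X$ and $u>0$ with
$u\le r_j\le\Delta u$ and $r_j\le d(x,c_j)\le r_j+u$ for all $j$.
\end{definition}

\begin{theorem}\label{thm:dp}
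Let $\eps\in(0,\frac12]$. Given a $k$-MSR instance and an integer $w$ such that every $(3/\eps)$-stack has at most $w$ balls, a $(1+\eps)$-approximation can be computed deterministically in time $2^{O(k\log(k/\eps))}\,n^{w+O(1)}$.
\end{theorem}

\paragraph*{Overview.}
Section~\ref{ss:ref} fixes a near-optimal cover in which few tiny balls lie near the boundary of any ball. Section~\ref{ss:dec} splits this cover recursively. Section~\ref{ss:reg} describes each resulting subproblem by $w+O(1)$ balls, and Section~\ref{ss:dp} gives the dynamic program. Section~\ref{ss:stack} bounds $w$. Cutting at a random radius and enlarging balls to absorb small neighbors are known techniques~\cite{GKKPV10,GGY26a,GGY26b}. Here they have to be arranged so that $w$ appears in the exponent with coefficient one.

\subsection{A Reference Cover}\label{ss:ref}

Let $\eps'=\eps/3$, and assume $n>k$. We try all $n^2$ values for the largest radius $r^*$ of an optimal solution, and scale so that $\eps' r^*/k=1$. For the right value, $k\le\eps'\opt$ and $\opt\le k^2/\eps'$.

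Among covers by at most $k$ balls of radius at least $1$, fix a cheapest one, $\{\ball(c_j,r_j)\}_j$. Its cost is at most $\opt+k\le(1+\eps')\opt\le 2k^2/\eps'$. It is irreducible, since the balls in $J$ can be replaced by one ball around $z$ whose radius is the right side of~\eqref{eq:irr}.

Let $\Gamma$ be the set of multiples of $\eps'$ in $(0,18k^2/\eps']$. A \emph{grid ball} is a ball with radius in $\Gamma$. We make no attempt to optimize the constants below.

\begin{lemma}\label{lem:enlarge}
For every $i$ there is an $R_i\in\Gamma\cap[r_i,(1+\eps')r_i]$ such that at most $6160$ indices $j$ satisfy both $r_j\le\eps' r_i$ and $|d(c_i,c_j)-R_i|\le 38r_j$.
\end{lemma}

\begin{proof}
Let $J$ consist of the indices that satisfy both conditions for some value of $R_i$ in the interval. Then $i\notin J$, and $d(c_i,c_j)+r_j\le(1+40\eps')r_i$ for $j\in J$. Applying~\eqref{eq:irr} to $J\cup\{i\}$ and $z=c_i$ gives $\sum_{j\in J}r_j\le40\eps' r_i$.

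An index $j$ is counted for at most $76r_j/\eps'+1\le77r_j/\eps'$ grid values. The interval contains at least $\lfloor r_i\rfloor\ge r_i/2$ grid values. So the average count is at most $2\cdot77\cdot40=6160$.
\end{proof}

Put $B_i=\ball(c_i,R_i)$. These balls cover $X$ at cost at most $(1+\eps')^2\opt\le(1+\eps)\opt$.

\subsection{Decomposing the Cover}\label{ss:dec}

Let $G$ be the graph on the indices in which $i$ and $j$ are adjacent if $d(c_i,c_j)\le4(r_i+r_j)$. Intersecting balls $B_i,B_j$ have equal or adjacent indices. For a connected vertex set $K$, let $\mu(K)=\sum_{j\in K}r_j$. Summing along a path gives
\begin{equation}\label{eq:diam}
B_j\subseteq\ball(c_i,8\mu(K))\qquad\text{for all }i,j\in K.
\end{equation}
A \emph{light neighbor} of $K$ is a vertex $s\notin K$ that has a neighbor in $K$ and satisfies $r_s\le\mu(K)$. Let $b=20000$.

\begin{lemma}\label{lem:forest}
There is a rooted forest whose nodes are connected vertex sets of $G$ such that:
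\begin{itemize}
\item the roots are the components of $G$;
\item every node $K$ has a subset $S(K)$ with $1\le|S(K)|\le48$, and the children of $K$ are the components of $G[K\setminus S(K)]$;
\item every node has at most $b$ light neighbors.
\end{itemize}
\end{lemma}

\begin{proof}
We build the forest from the roots, which have no neighbors. Let $K$ be a node with at most $b$ light neighbors, let $\mu=\mu(K)$, and let $x$ be the center of one of its balls. For $j\in K$, let $I_j$ be the closed interval with midpoint $d(x,c_j)$ and length $8r_j$. Adjacent vertices have intersecting intervals, so $\bigcup_{j\in K}I_j$ is an interval. It contains $0$, and by~\eqref{eq:irr} it contains $[0,\mu]$.

Choose $\rho$ uniformly in $[\mu/3,2\mu/3]$, and let $S(K)=\{j\in K:\rho\in I_j\}$. This set is nonempty and has expected size at most $24$, so its size exceeds $48$ with probability less than $1/2$. By a union bound, with probability at least $1/2$,
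\begin{equation}\label{eq:avoid}
|\rho-d(x,c_s)|>\frac{\mu}{12b}\qquad\text{for every light neighbor $s$ of $K$.}
\end{equation}
Fix a $\rho$ that satisfies both $|S(K)|\le48$ and~\eqref{eq:avoid}.

All intervals of a child lie on one side of $\rho$. The other intervals of $K$ therefore cover $[0,\mu/3]$ or $[2\mu/3,\mu]$. Hence every child $K'$ has $\mu(K')\le\frac{23}{24}\mu$.

It remains to bound the number of light neighbors of a new node $K'$. Write $\mu'=\mu(K')$. Each light neighbor lies in $S(K)$ for some proper ancestor $K$. Let $s$ be one that comes from the highest such ancestor, and let $j\in S(K)$ be one that comes from a lower ancestor $K$. Then $s$ is also a light neighbor of $K$. By~\eqref{eq:avoid}, $\rho\in I_j$ and~\eqref{eq:diam},
\[
\frac{\mu(K)}{12b}<d(c_s,c_j)+4r_j\le 20\mu'.
\]
The last step uses $r_s,r_j\le\mu'$ and $d(c_s,c_j)\le4r_s+8\mu'+4r_j$, obtained by summing along a path through $K'$. At most $24\ln(240b)<370$ proper ancestors have $\mu(K)<240b\mu'$. So $K'$ has at most $48\cdot371\le b$ light neighbors.
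\end{proof}

\subsection{Describing the Subproblems}\label{ss:reg}

For a node $K$, let $U(K)=\bigcup_{j\in K}B_j\setminus\bigcup_{j\notin K}B_j$. We recover these sets with the greedy ball cover procedure of~\cite{CXXZ24,Gad26}.

Fix an order on $X$. Given $Y\subseteq X$ and a sequence of at most $k$ radii from $\Gamma$, process the radii in turn. For a radius $R$, take the first remaining point of $Y$ and remove, as one piece, all remaining points within distance $2R$ of it. If $Y$ is exhausted, the pieces partition $Y$. Let $\cG(Y)$ be the set of all coarsenings of all partitions obtained in this way; $\cG(\emptyset)$ consists of the empty partition. Then $|\cG(Y)|\le2^{O(k\log(k/\eps))}$.

\begin{lemma}\label{lem:greedy}
Let $Y\subseteq\bigcup_{j\in I}B_j$, and let $I$ be partitioned into sets $I_1,I_2,\dots$ with no edge of $G$ between different sets. Then the nonempty sets $Y\cap\bigcup_{j\in I_a}B_j$ form a partition in $\cG(Y)$.
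\end{lemma}

\begin{proof}
When the procedure takes a point $y$, choose $j\in I$ with $y\in B_j$ and use the radius $R_j$. This removes what is left of $B_j$, so at most $k$ steps are needed. If a point of this piece lies in $B_{j'}$, then $d(c_j,c_{j'})\le3R_j+R_{j'}\le4(r_j+r_{j'})$. So each piece meets exactly one of the stated sets.
\end{proof}

Let $\cU$ be the family of all parts of all partitions in $\cG(Y)$, where $Y$ ranges over the sets obtained from a grid ball by deleting at most $\min(k,w+27000)$ grid balls. Thus
\[
|\cU|\le2^{O(k\log(k/\eps))}\,n^{w+O(1)} .
\]

\begin{lemma}\label{lem:region}
If $K$ is a node and $U(K)\ne\emptyset$, then $U(K)\in\cU$.
\end{lemma}

\begin{proof}
Let $\mu=\mu(K)$. Let $Z$ be a grid ball around a center of $K$ with radius in $[8\mu,9\mu]$. It contains $U(K)$ by~\eqref{eq:diam}. Let $L=\{j:r_j>\mu,\ B_j\cap Z\ne\emptyset\}$, which is disjoint from $K$.

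We first bound $|L|$. Fix $x\in U(K)$. For $j\in L$, the ball $B_j$ meets $Z$ and misses $x$, so
\[
R_j<d(x,c_j)\le R_j+18\mu .
\]
Let $i\in L$ maximize $r_i$. Every $j\in L$ satisfies $|d(c_i,c_j)-R_i|\le R_j+36\mu\le38r_j$. By Lemma~\ref{lem:enlarge}, at most $6160$ of them have $r_j\le\eps' r_i$.

Put $m=\max(\mu,\eps' r_i)$. The other members of $L$ satisfy $m<r_j\le m/\eps'$ and $r_j\le d(x,c_j)\le r_j+19m$. By~\eqref{eq:irr} with $z=x$, at most $57$ of them have $r_j<19m$. The rest form a $(3/\eps)$-stack with $u=19m$. Hence $|L|\le w+6217$.

Obtain $Y$ from $Z$ by deleting $B_j$ for all $j\in L$ and all light neighbors $j$ of $K$. These are at most $\min(k,w+27000)$ balls. Let $I'$ be the set of undeleted indices outside $K$ whose balls meet $Z$. They have $r_j\le\mu$ and are not light neighbors, so no edge joins $I'$ to $K$. It follows that $Y\cap\bigcup_{j\in K}B_j=U(K)$. Now apply Lemma~\ref{lem:greedy} to $K$ and $I'$.
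\end{proof}

\subsection{The Dynamic Program}\label{ss:dp}

\begin{algorithm}[h]
\caption{The scheme, for one value of $r^*$}\label{alg}
Compute $\cU$\;
\For{$k'=1,\dots,k$ and every $U\in\cU$}{
Set $T(U,k')$ to the minimum of $\cost(\cQ)+\sum_aT(U_a,k_a)$ over all families $\cQ$ of $1$ to $48$ grid balls, all partitions $\{U_a\}\in\cG(U\setminus\bigcup\cQ)$ with parts in $\cU$, and all $k_a\ge1$ with $|\cQ|+\sum_ak_a\le k'$ (and to $\infty$ if there is no choice)\;
}
\Return the cover that minimizes $\sum_aT(U_a,k_a)$ over all $\{U_a\}\in\cG(X)$ with parts in $\cU$ and all $k_a\ge1$ with $\sum_ak_a\le k$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Run Algorithm~\ref{alg} for every value of $r^*$ and keep the cheapest cover.

\paragraph*{Correctness.}
Every finite entry $T(U,k')$ is the cost of at most $k'$ balls covering $U$, so the output is feasible. We claim that, for the right $r^*$, every node $K$ with $U(K)\neq\emptyset$ satisfies
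\[
T(U(K),|K|)\le\sum_{j\in K}R_j .
\]
Take $\cQ=\{B_j:j\in S(K)\}$. The balls that contain a given point of $U(K)\setminus\bigcup\cQ$ have pairwise adjacent indices in $K\setminus S(K)$, so these indices lie in one child. By Lemma~\ref{lem:greedy}, the nonempty sets $U(K')$, for $K'$ a child of $K$, form a partition in $\cG(U(K)\setminus\bigcup\cQ)$. They lie in $\cU$ by Lemma~\ref{lem:region}. The claim follows by induction on $|K|$.

In the same way, the nonempty sets $U(K)$ of the roots form a partition in $\cG(X)$. The output therefore costs at most $\sum_jR_j\le(1+\eps)\opt$.

\paragraph*{Running time.}
There are $k|\cU|$ entries, and each takes time $2^{O(k\log(k/\eps))}n^{O(1)}$.
\end{proof}

\subsection{Stacks in Normed Spaces}\label{ss:stack}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
By Theorem~\ref{thm:dp}, it suffices to bound the size $t$ of a $\Delta$-stack for $\Delta=3/\eps$. Scale so that $u=1$, sort so that $r_1\le\dots\le r_t$, and write $S_j=r_1+\dots+r_j$. Applying~\eqref{eq:irr} to $z=x$ and $J=\{1,\dots,j\}$ gives $S_j\le2r_j+1$. Equivalently,
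\begin{equation}\label{eq:double}
r_j\ge S_{j-1}-1,\qquad S_j-1\ge2(S_{j-1}-1).
\end{equation}
Since $S_2-1\ge1$ and $S_t-1\le2\Delta$, we get $t\le\log_2\Delta+3$. This settles the case $\delta(E)=1$.

Now let $E$ be uniformly smooth with $\delta=\delta(E)<1$. For $5\le j<i$, apply~\eqref{eq:irr} to $z=c_i$ and $J=\{1,\dots,j\}\cup\{i\}$. The left side is $r_i+S_j$. On the right, the term of $i$ is $r_i$, and the term of any $l<j$ is at most $r_i+2r_l+2<r_i+S_j$. So the term of $j$ is at least $r_i+S_j$, that is,
\[
d(c_i,c_j)\ge r_i+S_{j-1}.
\]
View the points in $E$, with $x$ at the origin. Then $r_i/2\le\|c_i\|\le r_i+1$. Also $d(c_i,c_j)\le4\Delta$, so this distance exceeds $\|c_i-c_j\|$ by at most $4\Delta\eps=12$. Together with~\eqref{eq:double}, this gives
\begin{equation}\label{eq:protrude}
\|c_i-c_j\|-\|c_i\|\ge S_{j-1}-13,\qquad
\frac{\|c_j\|}{\|c_i\|}\le\frac{2(S_j-1)}{S_{i-1}-1}\le2^{j-i+2}.
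\end{equation}

Let $e_i=c_i/\|c_i\|$, with norming functional $f_i$. Fix $\eta>0$ with $\delta+2\eta\le1$. By~\eqref{eq:smooth} and~\eqref{eq:protrude}, there is an $h=h(E,\eta)\ge1$ such that
\[
-f_i(e_j)\ge\frac{S_{j-1}-13}{\|c_j\|}-\eta\qquad\text{whenever } j\ge5 \text{ and } i\ge j+h.
\]
Call $j\ge5$ \emph{slow} if $S_{j-1}-13>(\delta+2\eta)(r_j+1)$. Slow indices that are pairwise at least $h$ apart give a $(\delta+\eta)$-obtuse sequence. By the definition of $\delta$, there are only $O_{E,\eta}(1)$ slow indices.

Let $\Lambda=1+1/(\delta+2\eta)\ge2$. If $j\ge5$ is not slow, then $r_j\ge(\Lambda-1)(S_{j-1}-13)-1$, and so
\[
S_j-14\ge\Lambda\,(S_{j-1}-14).
\]
The sequence $S_j$ is increasing, $S_{15}-14\ge1$ and $S_t\le3\Delta$. Hence $t\le\log_\Lambda\Delta+O_{E,\eta}(1)$. Finally, choose $\eta$ so small that $1/\log_2\Lambda\le c(E)+\alpha$.
\end{proof}

\section{Hardness of $k$-MSR in Normed Spaces}\label{sec:hard}

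In this section we prove Theorem~\ref{thm:hard}. Let $\delta=\delta(E)>0$, fix any $\lambda>1+1/\delta$, and set
\[
\gamma=\delta-\frac1{\lambda-1}\in(0,\delta),\qquad \eta=\frac{\gamma\delta}{100}.
\]
Note that $\lambda>2$. We reduce $q$-SAT to instances with $k=t$. The constants $\gamma$ and $\eta$ do not depend on $t$.

\subsection{Ingredients}

The first ingredient is the splitting of variables into groups from~\cite{PW10}, arranged so that the margin is independent of the formula.

\begin{lemma}\label{lem:gadget}
Fix $t$ and $q$, and let $\kappa=1/\bigl(2(2q+t)\sqrt{q+1}\bigr)$. From a $q$-CNF formula on $\nu$ variables one can compute, in time $2^{\nu/t}\nu^{O(1)}$, sets $\cA_1,\dots,\cA_t$ of Euclidean unit vectors and a set $\cY$ of vectors of length at most $1$, with $O(2^{\nu/t})$ vectors in total, such that:
\begin{itemize}
\item if the formula is satisfiable, there are $a_i\in\cA_i$ such that every $y\in\cY$ has $\ip{a_i}{y}\ge\kappa$ for some $i$;
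\item otherwise, for all choices $a_i\in\cA_i$, some $y\in\cY$ has $\ip{a_i}{y}\le-\kappa$ for all $i$.
\end{itemize}
All inner products of these vectors lie in a finite set that depends only on $t$ and $q$.
\end{lemma}

\begin{proof}
Split the variables, padded if necessary, into $tq$ blocks with $m=2^{\lceil\nu/(tq)\rceil}$ assignments each. Split the blocks into $t$ groups of $q$. Take orthonormal vectors $o_1,\dots,o_t$ and $u_{\chi,\pi}$, one for each block $\chi$ and assignment $\pi$ to it. For each assignment $\phi$ to group $i$, put into $\cA_i$ the vector
\[
a=\frac1{\sqrt{q+1}}\Bigl(o_i+\sum_{\chi\text{ in group }i}u_{\chi,\phi(\chi)}\Bigr).
\]
Consider a clause, and an assignment $\psi$ to the at most $q$ blocks it involves that falsifies it. Let $q_i$ of these blocks lie in group $i$. Put into $\cY$ the vector
\[
y=\frac1{2q+t}\Bigl(\sum_{i=1}^t\bigl(q_i-\tfrac12\bigr)o_i-\sum_{\chi\text{ assigned by }\psi}u_{\chi,\psi(\chi)}\Bigr).
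\]
There are at most $(tqm+1)^q$ distinct such vectors. If $\phi$ agrees with $\psi$ on all $q_i$ common blocks, then $\ip ay=-\kappa$. Otherwise $\ip ay\ge\kappa$. Both properties follow. Before normalization, all inner products are multiples of $1/4$ bounded in terms of $t$ and $q$.
\end{proof}

The second ingredient is a regular obtuse sequence. We obtain it by a Ramsey argument of the kind used for spreading models~\cite{BS74}. Property (F2) is where the maximality of $\delta(E)$ is used.

\begin{lemma}\label{lem:frame}
For every $t$ there are unit vectors $e_1,\dots,e_t\in E$ with norming functionals $f_1,\dots,f_t$ such that:
\begin{itemize}
\item[(F1)] $f_i(e_j)\le-\delta+\eta$ for all $j<i$;
\item[(F2)] $f_i(e_j)\ge-\delta-\eta$ for all $j\ne i$;
\item[(F3)] $\|e_j-v\|\ge\frac{1+\delta}2-\eta$ for all $j$ and all $v$ in the convex hull of $\{0\}\cup\{e_i:i>j\}$.
\end{itemize}
\end{lemma}

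\begin{proof}
Start with a very long $(\delta-\eta)$-obtuse sequence. Every subsequence satisfies (F1). Color a pair $j<i$ red if $f_i(e_j)<-\delta-\eta$, otherwise blue if $f_j(e_i)<-\delta-\eta$, and otherwise green. A red clique is a $(\delta+\eta)$-obtuse sequence, and so is a blue clique read backwards. Both have bounded size. Ramsey's theorem therefore gives a green subsequence, as long as we wish, and it satisfies (F2).

To each $t$-subset $i_1<\dots<i_t$ associate the function $\theta\mapsto\|\sum_l\theta_le_{i_l}\|$ on $[-1,1]^t$. These functions are uniformly bounded and uniformly Lipschitz. So they fall into a bounded number of classes, each of diameter at most $\eta$ in the supremum norm. By Ramsey's theorem, pass to a subsequence $e_1,\dots,e_{2t}$ whose $t$-subsets all lie in one class.

We keep the terms of even index. Let $v$ be in the convex hull of $0$ and the even terms after $e_{2j}$. Exchanging $2j$ for $2j-1$ gives $\|e_{2j-1}-v\|\le\|e_{2j}-v\|+\eta$. Hence
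\[
2\|e_{2j}-v\|+\eta\ge\|e_{2j}-e_{2j-1}\|\ge f_{2j}(e_{2j}-e_{2j-1})\ge1+\delta-\eta,
\]
which is (F3).
\end{proof}

Let $V$ be the span of $e_1,\dots,e_t$, and let $N$ be given by Lemma~\ref{lem:dvo}. The function $N(e_i,\cdot)$ may be constant near $0$, in which case distances would not react to the added directions. The third ingredient repairs this, by the perturbation argument behind Ekeland's principle~\cite{Eke74}.

\begin{lemma}\label{lem:tilt}
For each $i$ there are $e_i'\in V$, $s_i\in[0,1]$, $f_i'\in V^*$ and $\sigma_i\in[\eta^2/2,2\eta^2]$ with $\|e_i'-e_i\|\le\eta$, $\|f_i'-f_i\|_{V^*}\le3\eta$ and $N(e_i',s_i)=1$, such that $(v,s)\mapsto f_i'(v)+\sigma_is$ is a norming functional of $(e_i',s_i)$.
\end{lemma}

\begin{proof}
Let $(e_i',s_i)$ maximize the concave function $f_i(v)+\eta^2s-\eta\|v-e_i\|$ over the unit ball of $N$. The value at $(e_i,0)$ is $1$, while $f_i(e_i')\le1$ and $s_i\le1$. Hence $s_i\ge0$ and $\|e_i'-e_i\|\le\eta$.

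By the first-order optimality condition, there is a $g\in V^*$ with $\|g\|\le\eta$ such that the linear function $(f_i+g)(v)+\eta^2s$ is also maximized over the unit ball at $(e_i',s_i)$. Its maximum lies in $[1-\eta,1+\eta+\eta^2]$. In particular it is positive, so $N(e_i',s_i)=1$. Dividing by the maximum gives $f_i'$ and $\sigma_i$ with the stated bounds.
\end{proof}

\subsection{The Reduction}

\paragraph*{Construction.}
Take orthogonal subspaces $H_0,H_1$ of $H$, where $\dim H_0=2t+1$ and $H_1$ contains the vectors of Lemma~\ref{lem:gadget}. Fix a unit vector $h_0\in H_0$. Let $W=V\oplus H_0$. The coordinate projections onto $W$ and onto $V$ have norm one, and we extend each $f_i$ by $f_i(v,h)=f_i(v)$. Put
\[
r_i=t\lambda^{i-1},\qquad \rho_i=s_ir_i+\eta,\qquad R_i=N(r_ie_i',\rho_i)\in[r_i,r_i+\eta].
\]
For $a\in\cA_i$, let
\[
\hat a=\sqrt{1-\eta^2}\,h_0+\eta a,\qquad z_{i,a}=(r_ie_i',\rho_i\hat a).
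\]
The projection $c_i$ of $z_{i,a}$ onto $W$ does not depend on $a$. Neither does the distance $D_i(w)=\|w-z_{i,a}\|$ for $w\in W$. Note that $D_i(0)=R_i$. Define
\[
K_i=\{w\in W:D_i(w)\le R_i\},\qquad \Sigma=\{w\in W:\min_i\,(D_i(w)-R_i)=0\}.
\]
Each $K_i$ is compact and convex, and $\Sigma$ is compact. The instance has $k=t$ and three kinds of points:
\begin{itemize}
\item (candidates) the points $z_{i,a}$ for $a\in\cA_i$, which form \emph{level} $i$;
\item (elements) the points $(0,\tau y)$ for $y\in\cY$, where $\tau=\eta^2\kappa$;
\item (anchors) a finite subset of $\Sigma$ that comes within distance $\eta$ of every point of $\Sigma$.
\end{itemize}
The anchors do not depend on the formula, so $n=O(2^{\nu/t})$. Let
\[
L=\sum_{i=1}^tR_i\le2t\lambda^t,\qquad g=\eta^5\kappa^2/4 .
\]

We record three facts. First, $\|z_{i,a}-c_i\|=\eta\rho_i\le2\eta r_i$, so for $w\in W$,
\begin{equation}\label{eq:D}
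\|w-c_i\|\le D_i(w)\le\|w-c_i\|+2\eta r_i .
\end{equation}
Second, the functional $(v,h)\mapsto f_i'(v)+\sigma_i\ip{\hat a}{h}$ has norm at most one, and its value at $z_{i,a}$ is at least $r_i$. Its restriction $F_i$ to $W$ does not depend on $a$. For $w\in W$,
\begin{equation}\label{eq:F}
D_i(w)\ge R_i-\eta-F_i(w),\qquad |F_i(w)-f_i(w)|\le4\eta\|w\| .
\end{equation}
Third, the distances to the elements encode the formula.

\begin{claim}\label{cl:elements}
Let $a\in\cA_i$ and $y\in\cY$. The distance from $z_{i,a}$ to $(0,\tau y)$ is at most $R_i$ if $\ip ay\ge\kappa$, and at least $R_i+2g$ if $\ip ay\le-\kappa$.
\end{claim}

\begin{proof}
The distance is $N(r_ie_i',|\rho_i\hat a-\tau y|)$. In the first case,
$|\rho_i\hat a-\tau y|^2\le\rho_i^2-2\rho_i\eta\tau\kappa+\tau^2\le\rho_i^2$, because $\rho_i\ge\eta$.

In the second case, $|\rho_i\hat a-\tau y|\ge\ip{\hat a}{\rho_i\hat a-\tau y}\ge\rho_i+\eta\tau\kappa$. By Lemma~\ref{lem:tilt}, the convex function $N(r_ie_i',\cdot)$ has the subgradient $\sigma_i$ at $s_ir_i\le\rho_i$. So the distance is at least $R_i+\sigma_i\eta\tau\kappa\ge R_i+2g$.
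\end{proof}

\paragraph*{Completeness.}
If the formula is satisfiable, take $a_1,\dots,a_t$ from Lemma~\ref{lem:gadget} and open $\ball(z_{i,a_i},R_i)$ for each $i$. These balls cover the anchors by the definition of $\Sigma$, and the elements by Claim~\ref{cl:elements}. Two candidates of level $i$ are within distance $4\eta r_i\le R_i$. Hence $\opt\le L$.

\paragraph*{Soundness.}
The key step is the following covering lemma. Its half-spaces stand for enlarged balls of higher levels.

\begin{lemma}\label{lem:plank}
Fix $j$. Suppose $\Sigma$ is covered by the half-spaces $\{F_i\ge-x_i\}$ for $i>j$, where $x_i\ge\eta$, together with at most $t$ closed balls of $W$ whose centers are at distance at least $(1-2\eta)r_j$ from $c_j$. If these balls have radii $u_1,u_2,\dots$, then
\[
\sum_{i>j}x_i+\sum_lu_l>\Bigl(1+\delta-\frac\gamma2\Bigr)r_j .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:F}, the $i$-th half-space contains $K_i$. Divide all lengths by $r_j\ge1$, and suppose the inequality fails. We shall find $v\in W$ such that:
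\begin{itemize}
\item[(a)] $\|v-c_j\|\le1-2\eta$;
\item[(b)] $v$ lies in none of the half-spaces;
\item[(c)] $v$ lies in none of the balls;
\item[(d)] $v\notin K_l$ for all $l<j$.
\end{itemize}
This suffices. The point $v$ lies outside at most $2t$ closed convex sets, and each is strictly separated from $v$ by a linear functional. Since $\dim W>2t$, all these functionals are constant on some line through $v$, and this line misses all the sets. By (a) and~\eqref{eq:D}, $D_j(v)\le R_j$. So the line contains a point $w$ with $D_j(w)=R_j$. This point lies in no $K_i$ with $i\ne j$. It is therefore an uncovered point of $\Sigma$, a contradiction.

To find $v$ we need some estimates. By (F1), (F2) and~\eqref{eq:F}, for distinct $i,i'>j$,
\begin{equation}\label{eq:est}
F_i(c_j)\le-\delta+7\eta,\qquad F_i(e_i)\ge1-5\eta,\qquad F_i(e_{i'})\ge-\delta-5\eta .
\end{equation}
Let $l<j$ and $w\in K_l$. Then $\|w\|\le2R_l\le2/\lambda+2\eta$. With $\delta'=\delta-\gamma$, we have $2/\lambda=2\delta'/(1+\delta')\le(1+\delta')/2$. Also $f_j(w)\le f_j(c_l)+R_l\le(1-\delta+2\eta)/\lambda+\eta$ by (F1). Thus
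\begin{equation}\label{eq:small}
\|w\|\le\frac{1+\delta-\gamma}{2}+2\eta,\qquad f_j(w)\le1-\delta+2\eta .
\end{equation}
Let $x=\sum_{i>j}x_i$, and let $u$ be the largest radius $u_l$, or $0$ if there are no balls.

\medskip\noindent\textbf{Case 1: $u\le1-\gamma/4$.}
Let $\theta=1-u-\gamma/8$ and $\omega_i=x_i/x$, and take
\[
v=c_j-\theta\sum_{i>j}\omega_ie_i ,
\]
where the sum is empty if $j=t$. We have $0<\theta\le1-\gamma/8$, which gives (a). Every center is at distance at least $1-2\eta-\theta>u$ from $v$, which gives (c).

For (b), note that $1-\theta\ge\gamma/8$ and $\delta+\theta\ge x+3\gamma/8$. By~\eqref{eq:est},
\begin{align*}
F_i(v)&\le-\delta-\theta\bigl(\omega_i-\delta(1-\omega_i)\bigr)+12\eta\\
&=-(1-\omega_i)\,\delta(1-\theta)-\omega_i(\delta+\theta)+12\eta
\;\le\;-x_i-\frac{\gamma\delta}{8}+12\eta\;<\;-x_i .
\end{align*}
For (d), project onto $V$ and use (F3) to get $\|v\|\ge\frac{1+\delta}2-2\eta$. This exceeds the first bound in~\eqref{eq:small}.

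\medskip\noindent\textbf{Case 2: $u>1-\gamma/4$.}
Let $z$ be the center of a ball of radius $u$, and let $u'$ be the sum of the other radii. Put $\theta=u-1+\gamma/4>0$, so that $\theta+x+u'\le\delta-\gamma/4$. Take
\[
v=c_j+\theta\,\frac{c_j-z}{\|c_j-z\|}.
\]
Then (a) holds because $\theta\le1-\gamma/4$. For (b), $F_i(v)\le-\delta+7\eta+\theta<-x$. For (c), $\|v-z\|\ge1-2\eta+\theta>u$, and every other center is at distance at least $1-2\eta-\theta>u'$ from $v$. For (d), $f_j(v)\ge1-\eta-\theta\ge1-\delta+\gamma/4-\eta$, which exceeds the second bound in~\eqref{eq:small}.
\end{proof}

\begin{claim}\label{cl:levels}
Every cover by at most $t$ balls of cost at most $L+g$ contains, for each $j$, a ball of radius at least $R_j$ centered at a candidate of level $j$.
\end{claim}

\begin{proof}
Let $j$ be the largest index for which this fails. For each $i>j$ fix such a ball, of radius $R_i+\chi_i$. Balls centered on level $j$ have radius less than $R_j$, so they contain no anchor, and we discard them. Call the remaining balls \emph{stray}.

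The center of a stray ball projects to a point of $W$ at distance at least $(1-2\eta)r_j$ from $c_j$. For an anchor this follows from $D_j\ge R_j$ and~\eqref{eq:D}. The same argument applies to an element, which projects to $0$. A candidate of level $i\neq j$ projects to $c_i$, and applying $f_{\max(i,j)}$ with (F1) gives $\|c_i-c_j\|\ge(1-\eta)r_{\max(i,j)}$.

Increase every radius by $\eta$. The fixed balls and the stray balls now cover $\Sigma$. Project the stray centers onto $W$. By~\eqref{eq:F}, we may replace the fixed ball of level $i$ by the half-space $\{F_i\ge-\chi_i-2\eta\}$. We obtain a covering as in Lemma~\ref{lem:plank} whose total is at most
\[
\sum_{l\le j}R_l+g+2t\eta\;\le\;\frac{\lambda}{\lambda-1}r_j+3t\eta+g\;\le\;(1+\delta-\gamma+4\eta)\,r_j .
\]
Here we used $r_j\ge t$ and $g\le\eta$. This contradicts the lemma.
\end{proof}

Suppose the formula is unsatisfiable and some cover by at most $t$ balls costs at most $L+g$. By Claim~\ref{cl:levels}, it consists of balls centered at $z_{1,a_1},\dots,z_{t,a_t}$, and the $i$-th has radius at most $R_i+g$. By Lemma~\ref{lem:gadget} and Claim~\ref{cl:elements}, some element is uncovered. Hence $\opt>L+g$.

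\paragraph*{Gap and inapproximability.}
The distance between two points is determined by their projections onto $W$, their kinds, and the inner products of Lemma~\ref{lem:gadget}. So all distances come from a finite table that depends only on $E,\lambda,t,q$. We build into the reduction a rational version of this table, replacing each nonzero entry $D$ by a rational in $[D+\zeta,D+2\zeta]$. The triangle inequality is preserved.

For a small enough constant $\zeta>0$, the result is an $E$-instance. It has $\opt\le L+g/4$ if the formula is satisfiable, and $\opt>L+g$ otherwise. A $(1+\eps)$-approximation tells these cases apart whenever $\eps\le g/(4L)$, and
\[
\frac{g}{4L}=\Omega\bigl(t^{-3}\lambda^{-t}\bigr),
\]
where the hidden constant depends only on $E,\lambda,q$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\lambda'>\lambda>1+1/\delta$ and $\beta\in(0,1)$ with $(1-\beta)/\log_2\lambda'>c(E)-\alpha$. Let $q$ be given by SETH for $\beta$, and let $t=\lfloor\log_{\lambda'}(1/\eps)\rfloor$. For all sufficiently small $\eps$,
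\[
\eps\le(\lambda')^{-t}\le\frac g{4L},\qquad \max\bigl\{4,\ (c(E)-\alpha)\log_2(1/\eps)\bigr\}\le(1-\beta)t .
\]
Fix such an $\eps$. The reduction takes time $O(2^{4\nu/t})$, and $k=t$ is a constant. An algorithm as in the theorem would therefore decide $q$-SAT in time $O(2^{(1-\beta)\nu})$, contradicting SETH.
\end{proof}

\subsection{Scope and Limitations}\label{ss:scope}

\paragraph*{Coordinates in $\ell_p$.}
For $p=\infty$, the rows of the distance matrix serve as coordinates. For $1\le p<\infty$, run the construction with $N(v,s)=(\|v\|^p+|s|^p)^{1/p}$. The map $h\mapsto\sum_lh_lG_l$, with independent and suitably scaled Gaussians $G_l$, embeds $H$ isometrically in $L_p$.

The difference of two of our points involves at most $2q$ of the vectors $u_{\chi,\pi}$ and $3t+1$ other basis vectors of $H$. We may thus replace the Gaussian by a fixed fine discretization, and make the variables of the $u_{\chi,\pi}$ only $2q$-wise independent. The sample space then has size $O(m^{2q})=O(n^2)$. After truncating the finitely many $V$-components and rounding, we obtain rational coordinates in dimension $O(n^2)$, within the time allowed above. So the lower bound of Corollary~\ref{cor:lp} holds for explicitly given points.

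\paragraph*{What is not determined.}
When $E$ is uniformly smooth and $\delta(E)=0$, we prove only that the exponent is $o(\log(1/\eps))$. When $E$ is not uniformly smooth and $0<\delta(E)<1$, Theorem~\ref{thm:hard} applies but we do not prove that it is tight. The additive constant in Theorem~\ref{thm:dp} is large, so the algorithm is of asymptotic interest only.

\section{Computing the Obtuseness Constant}\label{sec:delta}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
\textbf{Non-reflexive spaces.}
We use a theorem of James~\cite{Jam64} and Sch\"affer and Sundaresan~\cite{SS70}. If $E$ is not reflexive, then for all $t$ and $\eta>0$ there are $x_1,\dots,x_t$ in the unit ball with
\[
\|-x_1-\dots-x_{i-1}+x_i+\dots+x_t\|>t-\eta\qquad\text{for all }1\le i\le t.
\]
Let $g_i$ be a norm-one functional that attains the norm of the $i$-th sum. Then $g_i(x_i)>1-\eta$, and $g_i(x_j)<-1+\eta$ for $j<i$. By the Bishop--Phelps--Bollob\'as theorem~\cite{Bol70}, there is a unit vector $e_i$ with a norming functional $f_i$ such that $\|e_i-x_i\|$ and $\|f_i-g_i\|$ are $O(\sqrt\eta)$. The sequence $(e_i)$ is $(1-O(\sqrt\eta))$-obtuse. Hence $\delta(E)=1$.

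\medskip\noindent\textbf{Lower bound for $\ell_p$.}
Let $1<p<\infty$ and $\varphi(s)=\operatorname{sgn}(s)|s|^{p-1}$. The norming functional of a unit vector of $\ell_p$ or $L_p$ is obtained by applying $\varphi$ pointwise. The point is that a random variable and its image under $\varphi$ can have means of opposite signs. A similar effect underlies the failure of Opial's condition in $L_p$~\cite{Opi67}.

Let $x\in(0,1]$ attain $M_p$. Let $\xi$ equal $x$ with probability $1/(1+x^p)$, and $-1/x$ otherwise. Then
\[
\Ex|\xi|^p=1,\qquad \Ex\,\xi=\frac{x-x^{p-1}}{1+x^p}=-\Ex\,\varphi(\xi).
\]
Independent copies $\xi_1,\dots,\xi_t$ are unit vectors in $L_p$ of a finite probability space, which embeds isometrically in $\ell_p$. For $i\ne j$ we have $\Ex[\varphi(\xi_i)\xi_j]=-M_p^2$. Hence $\delta(\ell_p)\ge M_p^2$.

\medskip\noindent\textbf{Upper bound for $\ell_p$.}
The ratio $|s-\varphi(s)|/(1+|s|^p)$ is invariant under $s\mapsto-s$ and $s\mapsto1/s$, so it is at most $M_p$ for all real $s$. If $\xi$ is any finitely supported random variable with $\Ex|\xi|^p=1$, then
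\[
-\Ex\,\xi\cdot\Ex\,\varphi(\xi)\le\tfrac14\bigl(\Ex[\xi-\varphi(\xi)]\bigr)^2\le M_p^2 .
\]
By homogeneity, every finitely supported $\xi$ satisfies
\begin{equation}\label{eq:moment}
\Ex\,\xi\cdot\Ex\,\varphi(\xi)\ge-M_p^2\,\Ex|\xi|^p .
\end{equation}

Suppose $e_1,\dots,e_{2^m}$ is $(M_p^2+\eta)$-obtuse for some $\eta>0$. For a set $Q$ of indices, let $e_Q$ and $f_Q$ be the averages of the $e_i$ and the $f_i$ over $Q$. Applying~\eqref{eq:moment} in each coordinate and summing gives $f_Q(e_Q)\ge-M_p^2$. If $P$ and $Q$ are the lower and upper halves of a dyadic block, then $f_Q(e_P)\le-M_p^2-\eta$. Therefore $\|e_P-e_Q\|\ge\eta$.

We finish with James's tree argument~\cite{Jam72}. Since $\ell_p$ is uniformly convex, there is an $\omega>0$ such that
\[
\Bigl\|\frac{u+v}2\Bigr\|\le(1-\omega)\max(\|u\|,\|v\|)\qquad\text{whenever }\|u\|,\|v\|\le1\text{ and }\|u-v\|\ge\eta .
\]
By induction, the average over a dyadic block of size $2^l$ has norm at most $(1-\omega)^l$. The two halves of the whole sequence give $\eta\le2(1-\omega)^{m-1}$. So $m$ is bounded, and $\delta(\ell_p)\le M_p^2$.
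\end{proof}

For $p=4$, substituting $y=1/x-x$ gives $M_4=\max_{y\ge0}y/(y^2+2)=1/\sqrt8$, so $\lambda_4=9$. Substituting $x^{p-1}$ for $x$ shows that conjugate exponents have the same constant, so $\lambda_{4/3}=9$ as well.

\appendix
\section{Omitted Proof}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dvo}]
We use two classical results.
\begin{itemize}
\item (Dvoretzky~\cite{Dvo61}) For every $m$ there is a linear map $T:\ell_2^m\to E$ with $|h|\le\|Th\|\le(1+1/m)|h|$.
\item (Milman~\cite{Mil71}) For all $m$ and $\eta>0$, every $2$-Lipschitz real function on a Euclidean unit sphere of sufficiently large dimension varies by at most $\eta$ on the unit sphere of some $m$-dimensional subspace.
\end{itemize}
Fix $m$ and a finite $(1/m)$-net of $\{v\in V:\|v\|\le m\}$. Take Dvoretzky's map $T$ in a sufficiently large dimension. Apply Milman's theorem successively to the functions $h\mapsto\|v+Th\|$, for $v$ in the net. We obtain a linear map $T_m:\ell_2^m\to E$ with $|h|\le\|T_mh\|\le(1+1/m)|h|$ such that, whenever $\|v\|\le m$, the function $h\mapsto\|v+T_mh\|$ varies by at most $3/m$ on the unit sphere.

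Let $u$ be the first basis vector of $H$, and put $N_m(v,s)=\|v+sT_mu\|$. These seminorms are uniformly Lipschitz on a finite-dimensional space, so a subsequence converges pointwise to a seminorm $N$. Clearly $N(v,0)=\|v\|$ and $N(0,1)=1$.

For fixed $v\in V$ and $h\in H$, homogeneity gives $\bigl|\|v+T_mh\|-N_m(v,|h|)\bigr|\le3|h|/m$ for all large $m$. Along the subsequence, therefore,
\begin{equation}\label{eq:limit}
\|v+T_mh\|\longrightarrow N(v,|h|).
\end{equation}
Taking $h=\pm su$ shows that $N(v,s)=N(v,-s)$. By convexity, $N(v,s)\ge\max(\|v\|,|s|)$, so $N$ is a norm. The function $N(v,|h|)$ is a limit of seminorms and is positive away from the origin, so it is a norm too. Finally, \eqref{eq:limit} shows that on any finite set the distortion of $(v,h)\mapsto v+T_mh$ tends to $1$.
\end{proof}

\end{document}
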